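# Unimodality of Non-Standard Limit Laws and Honest Inference from Inflated Hulls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unimodal HulC of Kuchibhotla, Balakrishnan and Wasserman turns a few independent estimates into a confidence interval, provided that the limit law of the estimator is unimodal at the target. Among non-standard limit laws, this property has been known only for a few with explicit formulas, such as Chernoff's. We prove that the limit law of the isotonic least squares estimator is unimodal at the target for every finite order of flatness, and more generally for every locally antisymmetric regression function. For a constant regression function, the mode misses the target everywhere except at the midpoint of the design. We then prove a weaker inequality that holds for every monotone function and gives the same coverage bound. The Unimodal HulC is therefore uniformly valid in monotone regression with no assumption of symmetry or differentiability, whereas the HulC and the Adaptive HulC have worst-case coverage tending to zero. Finally, we show that in every dimension the maximizer of a Gaussian process with stationary increments and quadratic drift has a log-concave law. This covers multivariate cube-root estimators such as the maximum score estimator.

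## 1 Introduction

Many estimators converge at an unknown rate to a law with unknown nuisance components. Kuchibhotla et al. (2021) showed that qualitative information about this law can be enough for inference. Let $\widehat\theta_{\min}$ and $\widehat\theta_{\max}$ be the extremes of $B$ estimates of $\theta_0$ computed from disjoint batches. For $t\ge0$, define the inflated hull

$$
\widehat{\mathrm{CI}}_{B,t}=\big[\widehat\theta_{\min}-t(\widehat\theta_{\max}-\widehat\theta_{\min}),\ \widehat\theta_{\max}+t(\widehat\theta_{\max}-\widehat\theta_{\min})\big]. \tag{1}
$$

Their HulC takes $t=0$ and needs a bound on the median bias, which their Adaptive HulC estimates by subsampling. Their Unimodal HulC builds on Lanke (1974) and takes $t>0$. If the limit law is continuous and unimodal at zero, its asymptotic miscoverage is at most $(1+t)^{1-B}$. If the law is also symmetric, the bound improves to $(2+2t)^{1-B}$.

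The difficulty lies in knowing when unimodality holds. Their main example is the isotonic least squares estimator (LSE). For it they report simulations, and leave open both the unimodality of the limit when derivatives vanish and the validity of the interval (their Section 6.2). They also single out uniform coverage in irregular problems as an open problem (their Section 8).

We answer the first two questions, and we establish uniform coverage for monotone regression. Unimodality at the target holds whenever the regression function is locally antisymmetric. It can fail otherwise, and it fails in their flat simulation design. Even so, the bound $(1+t)^{1-B}$ holds for all monotone functions when $t\le1$, and it is sharp. We also prove log-concavity, and hence unimodality, for multivariate limit laws of the type studied by Kim and Pollard (1990).

The closest results on shape concern Chernoff's distribution, which corresponds to one dimension, Brownian noise and quadratic drift. Balabdaoui and Wellner (2014) proved that it is log-concave, using the Airy function formulas of Groeneboom (1989). Zhang and Zhou (2026) proved that it is strongly log-concave. No such formulas are available for the families treated here. For general convex drifts, Mallick et al. (2023) proved continuity of the isotonic limit, and symmetry when the drift is even. For multivariate maximizers, Cattaneo et al. (2025) proved continuity of the distribution function. Azaïs and Chassan (2020) obtained a density for smooth sample paths, a condition that excludes cube-root problems.

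Inference for monotone functions has a large literature. The intervals of Banerjee and Wellner (2001), Deng et al. (2021) and Cattaneo et al. (2024) assume a local expansion of the function. Mallick et al. (2023) prove uniform validity of the HulC over classes on which the LSE is asymptotically median unbiased. In Gaussian models, purpose-built honest and adaptive procedures are due to Dümbgen (2003) and Cai et al. (2013). We show that the generic interval (1) is honest without any estimate of the noise level, even when the median bias tends to $1/2$.

Section 2 studies the shape of the isotonic limit laws. Section 3 gives the substitute for unimodality, and Section 4 applies it to monotone regression. Section 5 treats multivariate parameters, and Section 6 lists what remains open. All proofs are in the supplement, whose sections and equations carry the prefixes "S." and "E.".

## 2 Unimodality for monotone estimators

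We first describe the family of limit laws. We then prove unimodality at zero for its symmetric members (Theorem 1), and show that symmetry cannot be dropped (Proposition 2).

### 2.1 The family of limit laws

A *drift* consists of an interval $I=(-c_-,c_+)$ with $0<c_\pm\le\infty$ and a nondecreasing function $\psi:I\to\mathbb R$ with $\psi(0)=0$. We exclude the degenerate case $I=\mathbb R$, $\psi\equiv0$. Let $\Psi(s)=\int_0^s\psi$ and let $W$ be a two-sided standard Brownian motion. The slope at zero of the greatest convex minorant of $W+\Psi$ on $I$ is

$$
S_\psi=\sup_{-c_-<u<0}\ \inf_{0<v<c_+}\frac{(W+\Psi)(v)-(W+\Psi)(u)}{v-u}.
$$

Write $F_\psi$ for its distribution function.

If $|f(x)-f(x_0)|\sim C|x-x_0|^\beta$, the rescaled error of the isotonic LSE at $x_0$ converges to $S_\psi$ with $\psi(s)=\operatorname{sgn}(s)|s|^\beta$ (Wright, 1981). Other drifts arise from asymmetric functions and from triangular arrays (Mallick et al., 2023). The same laws occur for other Grenander-type estimators (Cattaneo et al., 2024).

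Define the independent random variables

$$
M_+(a)=\sup_{0\le s<c_+}\{as-\Psi(s)-W(s)\},\qquad M_-(a)=\sup_{-c_-<s\le0}\{as-\Psi(s)-W(s)\},
$$

and set $G_\pm(x,a)=\mathbb P(M_\pm(a)>x)$. The next lemma (proved in Section S.1) records the usual switching relation and a resulting formula for the density.

**Lemma 1.** *For every drift, $S_\psi$ is almost surely finite and $F_\psi$ is continuous. For every $a$, we have $\mathbb P(M_-(a)=M_+(a))=0$ and*

$$
F_\psi(a)=\mathbb P\big(M_-(a)<M_+(a)\big). \tag{2}
$$

*Suppose that, for $a$ in some open interval, both $M_\pm(a)$ are finite and $G_\pm$ are twice continuously differentiable in $(x,a)$ for $x>0$. Then on that interval $S_\psi$ has density*

$$
p(a)=\int_0^\infty J(a,x)\,dx,\qquad J=\partial_xG_+\,\partial_aG_--\partial_aG_+\,\partial_xG_-. \tag{3}
$$

### 2.2 Locally antisymmetric functions

**Theorem 1.** *If $c_-=c_+$ and $\psi$ is odd, then $S_\psi$ is symmetric and unimodal at zero. That is, $F_\psi$ is convex on $(-\infty,0]$ and concave on $[0,\infty)$.*

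The theorem covers Wright's limit for every $\beta>0$. In particular, it covers every smooth monotone function that has a nonzero derivative of some order at $x_0$. In all these cases, Theorem 4 of Kuchibhotla et al. (2021) bounds the asymptotic miscoverage of (1) by $(2+2t)^{1-B}$ for every $t\ge0$. Two batches therefore suffice at any confidence level.

Theorem 1 follows by approximation from the next result, which does not require symmetry. Both are proved in Section S.2.

**Proposition 1.** *Suppose $I=\mathbb R$ and $\psi$ is smooth, vanishes near zero, equals $R_+>0$ near $+\infty$, and equals $-R_-<0$ near $-\infty$. Then (3) holds on $(-R_-,R_+)$, and $a\mapsto J(a,x)$ is log-concave there for every $x>0$.*

The obstacle is that $J$ is a sum of two products, and sums do not preserve log-concavity. Time inversion turns the slope $a$ into the starting point of a first-passage problem. We then find a combination of second derivatives in that starting point which satisfies a closed parabolic equation. Its sign controls the sum.

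**Remark 2.1.** For $\psi=\operatorname{sgn}$ on $\mathbb R$ and $|a|<1$, the variables $M_\pm(a)$ are exponential with rates $2(1\mp a)$. Hence $S_\psi$ is uniform on $[-1,1]$, and Theorem 1 cannot be strengthened to strict unimodality. ⋄

### 2.3 Constant functions

Suppose the regression function is constant and the design is uniform on $[0,1]$. The limit at $x_0\in(0,1)$ then corresponds to $I=(-x_0,1-x_0)$ and $\psi\equiv0$. Explicit laws for flat regions go back to Carolan and Dykstra (1999). Our interest is in the location of the mode. Write $\bar\Phi$ for the standard normal survival function.

**Proposition 2.** *For this drift, $S_\psi$ has the log-concave density*

$$
p(a)=4\int_0^\infty\bar\Phi\Big(\frac{x+a(1-x_0)}{\sqrt{1-x_0}}\Big)\,\bar\Phi\Big(\frac{x-ax_0}{\sqrt{x_0}}\Big)\,dx,
\qquad\text{and}\qquad p'(0)=x_0-\frac2\pi\arcsin\sqrt{x_0}.
$$

*In particular, $S_\psi$ is unimodal at zero if and only if $x_0=1/2$.*

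The proof is in Section S.3. The effect is small: $p'(0)\approx0.105$ at $x_0=0.9$. It nevertheless means that the hypothesis of the Unimodal HulC fails in the flat example of Kuchibhotla et al. (2021, Section 6.2).

## 3 Confidence intervals without unimodality

The coverage bound needs less than unimodality. For a continuous distribution function $F$ and $\lambda\in(0,1)$, consider the condition

$$
F(\lambda a)\ge\lambda F(a)\quad\text{and}\quad 1-F(-\lambda a)\ge\lambda\{1-F(-a)\}\qquad\text{for all }a>0. \tag{4}
$$

It holds if $F$ is unimodal at zero, and also if the median bias is at most $1/2-\lambda$. It thus contains both assumptions used for hull-based inference.

**Lemma 2.** *Let $B\ge2$, $0<t\le1$ and $\lambda=t/(1+t)$. Suppose the errors $\widehat\theta_j-\theta_0$ are independent, with a common continuous distribution function satisfying (4). Then*

$$
\mathbb P(\theta_0\notin\widehat{\mathrm{CI}}_{B,t})\le(1+t)^{1-B}.
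$$

Unlike unimodality at zero, condition (4) holds throughout the isotonic family.

**Theorem 2.** *For every drift and every $\lambda\in(0,1)$, the distribution function $F_\psi$ satisfies (4).*

The proofs are in Sections S.4 and S.5.

**Remark 3.1.** In the Gaussian white noise model on $[0,1]$, the error of the isotonic LSE at an interior point is exactly a multiple of some $S_\psi$. With $B$ independent copies of that model and $t\le1$, the bound $(1+t)^{1-B}$ therefore holds for every noise level and every nondecreasing signal, continuous or not. ⋄

## 4 Application to monotone regression

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\sim P$, with $f(x)=\mathbb E[Y\mid X=x]$ nondecreasing. We take $X$ uniform on $[0,1]$. Other continuous designs reduce to this one by the quantile transform.

Fix $x_0\in(0,1)$ and let $\theta_0=f(x_0)$. Write $\varepsilon=Y-f(X)$, $\sigma^2(x)=\mathbb E[\varepsilon^2\mid X=x]$ and $\sigma_0=\sigma(x_0)$. Given $K<\infty$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, let $\mathcal P$ be the class of laws satisfying the following assumptions.

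**(A1)** $\mathbb E[|\varepsilon|^3\mid X]\le K$ and $\sigma_0\ge1/K$.

**(A2)** For all $x$, $\ |f(x)-\theta_0|\le\omega(|x-x_0|)$ and $|\sigma^2(x)-\sigma_0^2|\le\omega(|f(x)-\theta_0|)$.

The variance condition allows homoscedastic regression and binary regression, including current status data. The function $f$ may be flat on one side of $x_0$ and steep on the other. Neither $K$ nor $\omega$ is used by the procedure.

Let $\widehat f_m(x_0)$ be the isotonic LSE from $m$ observations, with any monotone interpolation between design points. We compute (1) from $B$ batches of size $m=\lfloor n/B\rfloor$.

To describe the width, set $f=-\infty$ to the left of $0$ and $f=+\infty$ to the right of $1$. Define

$$
h_m=\sup\Big\{h>0:\ \sqrt{mh}\,\max\{f(x_0+h)-\theta_0,\ \theta_0-f(x_0-h)\}\le\sigma_0\Big\},\qquad \rho_m=\frac{\sigma_0}{\sqrt{mh_m}}.
$$

Then $\rho_n\asymp n^{-\beta/(2\beta+1)}$ under Wright's condition, and $\rho_n\asymp n^{-1/2}$ if $f$ is locally constant.

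The next result (proved in Section S.6) is a variant of Theorem 2.2 of Mallick et al. (2023). It needs no assumption on the form or growth of the limiting drift.

**Proposition 3.** *Every sequence of sample sizes $m\to\infty$ and laws $P_m\in\mathcal P$ has a subsequence along which $(\widehat f_m(x_0)-\theta_0)/\rho_m$ converges in distribution to $S_\psi$ for some drift. Here $\psi$ is the pointwise limit of $\psi_m(s)=\{f(x_0+sh_m)-\theta_0\}/\rho_m$, and $I$ is the interior of the set where this limit is finite.*

Together with Section 3, this gives uniform validity (proved in Section S.7).

**Theorem 3.** *Fix $B\ge2$ and $0<t\le1$. Then*

$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal P}\ \mathbb P_P(\theta_0\notin\widehat{\mathrm{CI}}_{B,t})\le(1+t)^{1-B}, \tag{5}
$$

*and the width of $\widehat{\mathrm{CI}}_{B,t}$ is $O_p(\rho_n)$ uniformly over $\mathcal P$.*

*Suppose further that $\mathcal P$ contains every model with $1$-Lipschitz nondecreasing $f$ and standard normal errors. Then:*

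1. *Equality holds in (5).*
2. *The worst-case coverage of the HulC with any fixed number of batches tends to zero.*
3. *At $x_0=1/2$, the worst-case coverage of the Adaptive HulC tends to zero, for any subsample size $b\to\infty$ with $b/n\to0$ and any diverging number of subsamples.*

**Remark 4.1.** For $t=1$, the bound in (5) is $2^{1-B}$. One may therefore keep the $\lceil\log_2(2/\alpha)\rceil$ batches of the ordinary HulC and triple the length of its interval. The choice $t=1/2$ used by Kuchibhotla et al. (2021) is covered too. The cost is conservativeness at locally antisymmetric functions, where Theorem 1 gives a smaller bound. ⋄

## 5 Unimodality for multivariate parameters

For many M-estimators with a twice differentiable population criterion, the rescaled error converges to the maximizer of

$$
Z(s)=\mathbb G(s)-\tfrac12s^\top Hs,\qquad s\in\mathbb R^d,
$$

where $H$ is positive definite and $\mathbb G$ is a centered Gaussian process (Kim and Pollard, 1990). We say that $\mathbb G$ has *stationary increments* if $\mathbb G(v+\cdot)-\mathbb G(v)$ has the law of $\mathbb G$ for every $v$. This holds for the maximum score estimator and, more generally, when the local covariance of the criterion converges locally uniformly (Cattaneo et al., 2025, Section 4.2).

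A probability measure $\nu$ is *log-concave* if $\nu(\gamma A+(1-\gamma)A')\ge\nu(A)^\gamma\nu(A')^{1-\gamma}$ for all Borel sets $A,A'$ and all $\gamma\in(0,1)$. Every Gaussian measure is log-concave. The next result is proved in Section S.8.

**Theorem 4.** *Let $\mathbb G$ have continuous paths, stationary increments and log-concave finite-dimensional distributions. Suppose $\sup Z<\infty$ almost surely. Then $Z$ almost surely has a unique maximizer $T$, and the law of $T$ is log-concave.*

*If in addition $\mathbb G$ is centered Gaussian with $\operatorname{Var}\mathbb G(s)>0$ for all $s\ne0$, then $T$ has an even, log-concave density on $\mathbb R^d$.*

In the Gaussian case, every nonzero linear contrast of $T$ is therefore continuous, symmetric and unimodal at zero. The bound $(2+2t)^{1-B}$ applies to each contrast, whatever the dimension and the rate of convergence.

**Remark 5.1.** The proof uses no explicit formula. Brownian $\mathbb G$ recovers the theorem of Balabdaoui and Wellner (2014), and fractional Brownian motion is covered as well. A non-Gaussian example is the stationary Airy$_2$ process $\mathcal A$. Its finite-dimensional laws are log-concave (Baslingker et al., 2024), and $\sup_s\{\mathcal A(s)-s^2\}$ is finite (Johansson, 2003). Taking $\mathbb G=\mathcal A-\mathcal A(0)$ shows that the directed polymer endpoint $\arg\max_s\{\mathcal A(s)-s^2\}$ has a log-concave law. ⋄

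## 6 Conclusions and Future Directions

We have verified the hypothesis of the Unimodal HulC for two large families of non-standard limit laws. In monotone regression, where that hypothesis can fail, we have shown that the interval remains valid, and uniformly so.

Several questions remain. For a general asymmetric drift, we have not proved that $S_\psi$ is unimodal about some other point, because integrating over $x$ in (3) need not preserve the log-concavity in Proposition 1. We do not know whether (5) holds for $t>1$, or whether the densities in Theorem 4 are strongly log-concave. Finally, our arguments for the LSE rely on (2), so convex regression and multivariate isotonic regression will need other ideas.

---

# Supplement

We use the following facts from Prékopa (1973) and Borell (1974). Marginals of log-concave functions are log-concave. A probability measure on $\mathbb R^d$ is log-concave if and only if it has a log-concave density on the affine hull of its support. Weak limits of log-concave probability measures are log-concave.

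## S.1 Proof of Lemma 1

The map $a\mapsto M_+(a)$ is a supremum of nondecreasing affine functions. Almost surely, it is finite for all $a$ if $c_+<\infty$, and finite exactly for $a<\psi(\infty)$ otherwise. It is convex and lower semicontinuous, and its domain of finiteness is open. Hence it is continuous as a map into $[0,\infty]$.

Since $\Psi$ is Lipschitz near zero, $M_+(a)>0$ almost surely. So $M_+(a)$ equals the supremum over $[\epsilon,c_+)$ for some rational $\epsilon>0$. For fixed $\epsilon$, that supremum is $-W(\epsilon)$ plus an independent variable. Thus $M_+(a)$ has no finite atoms.

The mirror statements hold for $M_-$. Both variables are infinite only in the excluded degenerate case, so ties have probability zero. By dominated convergence, the right side of (2) is continuous in $a$. Its limits at $-\infty$ and $+\infty$ are $0$ and $1$.

The definitions give

$$
\{S_\psi>a\}\subseteq\{M_-(a)>M_+(a)\}\subseteq\{S_\psi\ge a\}.
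$$

This proves (2), together with the finiteness of $S_\psi$ and the continuity of $F_\psi$.

For (3), note that $F_\psi(a)=-\int_0^\infty G_+\,\partial_xG_-\,dx$ and

$$
0\le J=\partial_a(-G_+\,\partial_xG_-)+\partial_x(G_+\,\partial_aG_-).
$$

Integrate over $(a,x)\in[a_1,a_2]\times[\epsilon,1/\epsilon]$. The last term contributes two boundary integrals, at $x=\epsilon$ and $x=1/\epsilon$. Each is bounded in absolute value by $G_-(x,a_1)-G_-(x,a_2)$, which tends to zero as $x\to0$ or $x\to\infty$. Letting $\epsilon\downarrow0$ gives $\int_{a_1}^{a_2}p=F_\psi(a_2)-F_\psi(a_1)$. ∎

## S.2 Proofs of Proposition 1 and Theorem 1

The use of a heat equation for such crossing probabilities goes back to Chernoff (1964). Preservation of log-concavity by diffusion goes back to Brascamp and Lieb (1976). The additional ingredient here is the inequality $u_{yy}\le u\kappa$ below. Subscripts $r,y,x$ denote partial derivatives.

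Let $\mu_0:\mathbb R\to\mathbb R$ be smooth, bounded and nondecreasing, with $\mu_0=0$ on $[r_1,\infty)$ for some $r_1>0$. For $x>0$, put $\mu(r)=\mu_0(r)+x$. Let $Q(r,y,x)$ be the probability that a Brownian motion with drift $\mu$, started from $y\ge0$ at time $r$, ever reaches zero.

**Lemma 3.** *The function $Q$ is smooth and $A:=-Q_y$ is positive. Put $u=Q_x/Q_y$ and $\kappa=-(\log A)_{yy}$. For $r\ge0$ and $y>0$,*

$$
u>0,\qquad \kappa\ge0,\qquad u_{yy}\le u\kappa.
$$

*Proof.* **Step 1: regularity.** Let $L=\partial_r+\mu\partial_y+\frac12\partial_y^2$. Then $Q$ is the bounded solution of $LQ=0$ with $Q(r,0,x)=1$ and $Q=e^{-2xy}$ for $r\ge r_1$. The function $Q^\infty=\exp(-2xy-2x\int_r^\infty\mu_0)$ also solves $LQ^\infty=0$. Set

$$
E=(Q-Q^\infty)\exp\Big(xy-x\int_0^r\mu_0-\frac{x^2r}2\Big).
$$

This solves $E_r+\mu_0E_y+\frac12E_{yy}=0$ and vanishes for $r\ge r_1$. The parameter $x$ now enters only through the boundary values at $y=0$, which are smooth in $(r,x)$. By parabolic regularity (Friedman, 1964, Chapter 3), $E$ and $Q$ are smooth in $(r,y,x)$ up to $y=0$.

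From now on, fix $x$ and let $0\le r\le r_1$. Both $|E|$ and $|E_x|$ are at most a constant times the probability that a Brownian motion with drift $\mu_0$ travels from $y$ to $0$ before time $r_1$. That probability is $O(e^{-cy^2})$ for some $c>0$. Interior estimates give bounds of the same form for the $y$-derivatives. With $D=-Q_x$, we obtain

$$
\frac A{Q^\infty}=2x+O(e^{-cy^2}),\qquad \frac D{Q^\infty}=2y+2\int_r^\infty\mu_0+O(e^{-cy^2}), \tag{E.1}
$$

and these expansions may be differentiated in $y$.

Differentiating $LQ=0$, and evaluating it at $y=0$, gives

$$
LA=0,\qquad LD=-A,\qquad A_y(r,0)=-2\mu(r)A(r,0),\qquad D(r,0)=0.
$$

Since $Q$ decreases in $y$ and in $x$, we have $A,D\ge0$. The strong maximum principle gives $A,D>0$ for $y>0$. If $A(r,0)=0$, then $A_y(r,0)=0$, which contradicts Hopf's boundary lemma. So $A>0$ at $y=0$ too.

Define

$$
\eta=-(\log A)_y,\qquad \zeta=u\kappa-u_{yy},\qquad \mathcal D=\partial_r+(\mu-\eta)\partial_y+\tfrac12\partial_y^2 .
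$$

Note that $\kappa=\eta_y$ and $u=D/A$. By (E.1), the functions $\eta$, $\kappa$, $u-y/x$ and $\zeta$ are bounded. At $r=r_1$, we have $\eta=2\mu(r_1)$, $u=y/x$ and $\kappa=\zeta=0$.

Because $\mathcal D$ has bounded coefficients, the following maximum principle holds on $[r_0,r_1]\times[0,\infty)$ for each $r_0\in[0,r_1)$ (Friedman, 1964, Chapter 2).

> **(MP)** Suppose $\varphi$ is smooth and bounded below, and $\mathcal D\varphi\le g\varphi$ for a bounded function $g$. If $\varphi\ge0$ on $\{y=0\}\cup\{r=r_1\}$, then $\varphi\ge0$ everywhere.

**Step 2: evolution equations.** The equations for $A$ and $D$ give

$$
\mathcal D\eta=0,\qquad \mathcal Du=-1,\qquad \eta(r,0)=2\mu(r),\qquad u(r,0)=0.
$$

For any smooth $\varphi$, we have $\mathcal D(\varphi_y)=(\mathcal D\varphi)_y+\kappa\varphi_y$. Hence

$$
\mathcal D\kappa=\kappa^2,\qquad \mathcal Du_y=\kappa u_y,\qquad \mathcal Du_{yy}=\kappa_yu_y+2\kappa u_{yy}.
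$$

The product rule gives $\mathcal D(u\kappa)=u\kappa^2-\kappa+u_y\kappa_y$. On subtracting, the terms containing $\kappa_y$ cancel, and

$$
\mathcal D\zeta=2\kappa\zeta-\kappa-u\kappa^2. \tag{E.2}
$$

**Step 3: the sign of $\kappa$.** Since $\mu$ is nondecreasing, (MP) applies to $\eta-2\mu(r_0)$ on $[r_0,r_1]\times[0,\infty)$. Thus

$$
\eta(r_0,y)\ge2\mu(r_0)=\eta(r_0,0)\qquad\text{for all } r_0 \text{ and } y. \tag{E.3}
$$

In particular, $\kappa\ge0$ at $y=0$. Applying (MP) to $\mathcal D\kappa=\kappa\cdot\kappa$ gives $\kappa\ge0$ everywhere.

**Step 4: the sign of $\zeta$.** At $y=0$, the equation $\mathcal Du=-1$ reads $-\mu u_y+\frac12u_{yy}=-1$. Therefore

$$
\zeta(r_0,0)=2\{1-\mu(r_0)u_y(r_0,0)\}.
$$

If $\mu(r_0)\le0$, this is nonnegative because $u_y(r_0,0)\ge0$.

If $\mu(r_0)>0$, let $\varphi=y/\mu(r_0)-u$ on $[r_0,r_1]\times[0,\infty)$. Since $\mu(r_0)\le x$, this function is bounded below and is nonnegative on $\{y=0\}\cup\{r=r_1\}$. By (E.3), $\mu-\eta\le-\mu\le-\mu(r_0)$ on this region, so $\mathcal D\varphi\le0$. Then (MP) gives $u\le y/\mu(r_0)$, whence $u_y(r_0,0)\le1/\mu(r_0)$.

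In both cases, $\zeta\ge0$ at $y=0$. By (E.2) and Step 3, $\mathcal D\zeta\le2\kappa\zeta$. A final application of (MP) gives $\zeta\ge0$. ∎

**Proof of Proposition 1.** Put $\widetilde\Psi(r)=r\Psi(1/r)$ for $r>0$. This function is smooth and convex, since $\widetilde\Psi''(r)=r^{-3}\psi'(1/r)$. It is affine near zero with $\widetilde\Psi(0+)=R_+$, and it vanishes for large $r$. So $\mu_0=\widetilde\Psi'$, extended by a constant to $r\le0$, satisfies the assumptions of Lemma 3.

The process $\widetilde W(r)=rW(1/r)$ is a Brownian motion. Fix $x>0$ and $a<R_+$. Dividing the inequality $as-\Psi(s)-W(s)>x$ by $s=1/r$ shows that

$$
M_+(a)>x\iff (R_+-a)+\int_0^r(\mu_0+x)+\widetilde W(r)<0\ \text{ for some } r>0.
$$

The left side of the path is handled in the same way. Labelling the two sides by $\pm$, we get

$$
G_+(x,a)=Q_+(0,R_+-a,x),\qquad G_-(x,a)=Q_-(0,R_-+a,x).
$$

Lemma 1 therefore applies on $(-R_-,R_+)$. With the functions of Lemma 3 evaluated at these arguments, $\partial_aG_\pm=\pm A_\pm$ and $\partial_xG_\pm=-u_\pm A_\pm$. Hence $J=A_+A_-(u_++u_-)$, and Lemma 3 gives

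$$
\partial_a^2\log J\ \le\ -\kappa_+-\kappa_-+\frac{(u_+)_{yy}+(u_-)_{yy}}{u_++u_-}\ \le\ -\kappa_+-\kappa_-+\frac{u_+\kappa_++u_-\kappa_-}{u_++u_-}\ \le\ 0.\qquad∎
$$

**Proof of Theorem 1.** For odd $\psi$, we have $G_-(x,a)=G_+(x,-a)$. Symmetry follows from (2).

Suppose first that $\psi$ is also as in Proposition 1, with $R_\pm=R$. For each $x$, the function $J(\cdot,x)$ is even and log-concave, so it is nonincreasing on $[0,R)$. By (3), so is $p$. Since $F_\psi$ is continuous and $F_\psi(R)=1$, it is concave on $[0,\infty)$.

For a general odd drift, set $\psi=+\infty$ on $[c_+,\infty)$. Let $\chi$ be a smooth probability density supported in $[1,2]$. Define an odd function $\psi_k$ by

$$
\psi_k(s)=\int\min\Big\{k,\ \psi\big(\min\{(s-z/k)_+,\,k\}\big)\Big\}\,\chi(z)\,dz,\qquad s\ge0.
$$

For large $k$, this satisfies the assumptions of Proposition 1. Moreover, $\psi_k(s)\uparrow\psi(s-)$ for $s>0$.

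We claim that the corresponding suprema $M_+^k(a)$ decrease almost surely to $M_+(a)$. This is clear if $M_+(a)=\infty$. Otherwise $a<\psi_{k_0}(\infty)$ for some $k_0$, so for $k\ge k_0$ the suprema are attained in a common compact set. On a compact set, the maxima of a decreasing sequence of continuous functions converge to the supremum of its limit. This proves the claim.

The same holds for $M_-^k(a)$. As ties have probability zero, $F_{\psi_k}(a)\to F_\psi(a)$ for every $a$. Concavity on $[0,\infty)$ passes to the limit, and symmetry gives convexity on $(-\infty,0]$. ∎

## S.3 Proof of Proposition 2

Let $c_-=x_0$, $c_+=1-x_0$ and $g_\pm=\bar\Phi((x\pm ac_\pm)/\sqrt{c_\pm})$. The law of the maximum of Brownian motion with constant drift gives

$$
G_\pm(x,a)=\bar\Phi\big((x\mp ac_\pm)/\sqrt{c_\pm}\big)+e^{\pm2ax}g_\pm .
$$

Differentiating,

$$
\partial_aG_\pm=\pm2xe^{\pm2ax}g_\pm,\qquad \partial_xG_\pm=2e^{\pm2ax}(\partial_xg_\pm\pm ag_\pm).
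$$

Thus $J=-4x\,\partial_x(g_+g_-)$. Integration by parts in (3) gives $p=4\int_0^\infty g_+g_-\,dx$. The integrand is jointly log-concave in $(a,x)$, so $p$ is log-concave.

Write $x_0=\sin^2\vartheta$ with $0<\vartheta<\pi/2$, and let $\phi$ be the standard normal density. Using $\int_0^\infty\phi(z)\bar\Phi(kz)\,dz=\arctan(1/k)/(2\pi)$, we find

$$
p'(0)=\frac2\pi\Big\{c_-\Big(\frac\pi2-\vartheta\Big)-c_+\vartheta\Big\}=\sin^2\vartheta-\frac{2\vartheta}\pi .
$$

This expression vanishes at $\vartheta=0,\pi/4,\pi/2$. It is strictly convex on $[0,\pi/4]$ and strictly concave on $[\pi/4,\pi/2]$, so it has no other zeros. ∎

## S.4 Proof of Lemma 2

Let $e_j=\widehat\theta_j-\theta_0$ and $q=F(0)$. The interval lies to the right of $\theta_0$ exactly when $\min_je_j>\lambda\max_je_j$, which forces $\max_j e_j>0$. As in Lanke (1974), we condition on the largest error. For $a>0$, we have $F(\lambda a)\ge\max\{\lambda F(a),q\}$. The probability of this event is therefore

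$$
B\int_0^\infty\{F(a)-F(\lambda a)\}^{B-1}dF(a)\ \le\ B\int_q^1\big(v-\max\{\lambda v,q\}\big)^{B-1}dv\ =:\ g(q).
$$

By the second half of (4), the interval lies to the left of $\theta_0$ with probability at most $g(1-q)$. Direct integration gives

$$
g(q)=\begin{cases}(1-q)^B,&q\ge\lambda,\\[2pt] (1-\lambda)^{B-1}-\big(\tfrac{1-\lambda}\lambda\big)^{B-1}q^B,&q<\lambda.\end{cases}
$$

By symmetry, assume $q\le1/2$. Since $t\le1$, we have $\lambda\le1/2$, so $g(1-q)=q^B$.

If $q\ge\lambda$, then $g(q)+g(1-q)\le(1-q)^{B-1}\le(1-\lambda)^{B-1}$. If $q<\lambda$, the same bound holds because $(1-\lambda)/\lambda\ge1$. Finally, $1-\lambda=1/(1+t)$. ∎

## S.5 Proof of Theorem 2

We begin with a change of measure of the kind used by Groeneboom (1989) for parabolic drift. Let $\mu:[0,c)\to\mathbb R$ be nondecreasing and right-continuous. Let $G_\mu(x)$ be the probability that a Brownian motion with drift $\mu$, started at $x>0$, hits zero before time $c$.

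Let $R(s)=x-\int_0^s\mu+W(s)$ have the opposite drift, and let $\tau$ be its first zero. By Girsanov's theorem, the likelihood ratio of drift $\mu$ to drift $-\mu$ at time $\tau<c$ is $\exp(2\int_0^\tau\mu\,dR)$. Integrating by parts and using $R(\tau)=0$ gives

$$
e^{2\mu(0)x}\,G_\mu(x)=\mathbb E\Big[\exp\Big(-2\int_{(0,\tau]}R\,d\mu\Big);\ \tau<c\Big]. \tag{E.4}
$$

The measure $d\mu$ is nonnegative, and $R\ge0$ on $[0,\tau]$. Increasing $x$, or subtracting a positive constant from $\mu$, raises $R$ and $\tau$ pathwise and leaves $d\mu$ unchanged. Neither operation can increase the right side of (E.4).

Because $M_\pm(a)$ have no finite atoms, $G_+(\cdot,a)$ and $G_-(\cdot,a)$ are of the form $G_\mu$. The drifts are the right-continuous versions of $\psi(s)-a$ and $a-\psi(-s)$, respectively. For $0<b<a$, it follows that

$$
G_+(x,b)\ge e^{-2(a-b)x}G_+(x,a),\qquad G_-(x,b)\le e^{2(a-b)x}G_-(x,a). \tag{E.5}
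$$

For $G_-(\cdot,a)$ we have $\mu(0)\ge a$, so $e^{2ax}G_-(x,a)$ is nonincreasing in $x$. It is therefore the survival function of a variable $V$ with values in $(0,\infty]$.

Take $V$, $M=M_+(a)$, $\xi_1$ and $\xi_2$ independent, where $\xi_1$ and $\xi_2$ are exponential with rates $2b$ and $2(a-b)$. Put $\xi=\xi_1\wedge\xi_2$. Then $M_-(a)$ has the law of $\xi\wedge V$. By (E.5), $M_-(b)$ is stochastically smaller than $\xi_1\wedge V$, and $M_+(b)$ is stochastically larger than $\xi_2\wedge M$. Hence (2) gives

$$
F_\psi(b)\ \ge\ \mathbb P(\xi_1\wedge V<\xi_2\wedge M)\ \ge\ \mathbb P(\xi_1<\xi_2,\ \xi\wedge V<M)\ =\ \frac ba\,F_\psi(a).
$$

The last step uses that $\{\xi_1<\xi_2\}$ has probability $b/a$ and is independent of $(\xi,V,M)$.

Taking $b=\lambda a$ gives the first half of (4). The reflected drift $s\mapsto-\psi(-s)$ has distribution function $1-F_\psi(-a)$, which gives the second half. ∎

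## S.6 Proof of Proposition 3

Write $N=mh_m$ and $\rho=\rho_m$, so that $N\rho=\sigma_0\sqrt N$. For each fixed $\ell$, we have $\sqrt\ell\,\omega(\ell/m)\le1/K$ for large $m$. Hence $N\to\infty$ and $\rho\to0$.

By the definition of $h_m$ and monotonicity, $\max\{\psi_m(s),-\psi_m(-s)\}$ is at most $1$ for $0<s<1$ and at least $1$ for $s>1$. Helly's theorem gives a subsequence along which $\psi_m$ converges pointwise in $[-\infty,\infty]$. The two bounds show that the limit defines a drift, with $I\supseteq(-1,1)$.

Fix $a$. List the observations to the right of $x_0$ as $(X_{(i)},Y_{(i)})$, in increasing order of $X$, and put $s_i=(X_{(i)}-x_0)/h_m$. Define

$$
U(k)=\frac1{N\rho}\sum_{i\le k}(\theta_0+a\rho-Y_{(i)})=\frac1N\sum_{i\le k}\{a-\psi_m(s_i)\}-\frac1{\sigma_0\sqrt N}\sum_{i\le k}\varepsilon_{(i)},
$$

and $V_+=\max_{k\ge0}U(k)$. Define $V_-$ in the same way, moving left from $x_0$ and reversing the sign of the summands. The max–min formula for the LSE at the two design points adjacent to $x_0$ gives

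$$
V_-<V_+\ \Longrightarrow\ \widehat f_m(x_0)<\theta_0+a\rho,\qquad V_->V_+\ \Longrightarrow\ \widehat f_m(x_0)>\theta_0+a\rho.
$$

Both adjacent points exist with probability tending to one. By Lemma 1, it suffices to show that $(V_-,V_+)$ converges in distribution to $(M_-(a),M_+(a))$ in $[0,\infty]^2$.

*Convergence on compact sets.* Let $k(s)=\#\{i:s_i\le s\}$. This count is binomial, so $k(s)\le Ns+o_p(N)$, with equality when $s<c_+$. For $s<c_+$, monotonicity and pointwise convergence of $\psi_m$ give $N^{-1}\sum_{i\le Ns}\psi_m(s_i)\to\Psi(s)$ in probability.

Given the design, the errors are independent. On the range $s_i\le s<c_+$, we have $|f-\theta_0|=O(\rho)$. By (A2), the variances there are $\sigma_0^2(1+o(1))$ uniformly, and (A1) gives Lyapunov's condition. The invariance principle shows that $U(\lfloor Ns\rfloor)$ converges weakly to $as-\Psi(s)-W(s)$, locally uniformly on $[0,c_+)$. The same holds jointly on the left, with an independent Brownian motion.

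*The remaining range.* Suppose $\psi_m(s')\ge a+\gamma$ for some $s'>0$ and $\gamma>0$. Each normalized error has variance at most $C/N$, where $C$ depends only on $K$. The inequality of Dubins and Savage (1965) states that a martingale started at zero ever exceeds $y$ plus $\beta$ times its accumulated conditional variance with probability at most $(1+\beta y)^{-1}$. Applied conditionally on the design, it gives

$$
\mathbb P\Big(\max_{k\ge k(s')}U(k)-U(k(s'))>y\Big)\le\frac1{1+\gamma y/C}. \tag{E.6}
$$

There are three cases.

1. *$c_+<\infty$.* Take $s<c_+<s'$. Between $k(s)$ and $k(s')$, each step has drift at most $|a|/N$. By Kolmogorov's inequality, $U$ gains at most $|a|(s'-s)+O_p(\sqrt{s'-s})+o_p(1)$ there. Beyond $k(s')$ it gains $o_p(1)$, since $\gamma$ in (E.6) may be taken arbitrarily large. Now let $s,s'\to c_+$.

2. *$c_+=\infty$ and $a<\psi(\infty)$.* Then (E.6) holds with a fixed $\gamma>0$ for all large $s'$ and $m$. The limit of $U(k(s'))$ tends to $-\infty$ as $s'\to\infty$, so the range beyond $k(s')$ is negligible.

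3. *$c_+=\infty$ and $a\ge\psi(\infty)$.* Then $M_+(a)=\infty$, and convergence on compact sets already gives $V_+\to\infty$ in probability.

The left side is treated identically, which completes the proof. ∎

## S.7 Proof of Theorem 3

Choose sample sizes and laws in $\mathcal P$ along which the left side of (5) is attained as a limit. By Proposition 3, along a subsequence the $B$ rescaled batch errors converge jointly to independent copies $S_1,\dots,S_B$ of some $S_\psi$.

The miscoverage event is invariant under rescaling. Its boundary lies in $\bigcup_{i,j}\{S_i=\lambda S_j\}$, which has probability zero because $F_\psi$ is continuous. Theorem 2 and Lemma 2 now give (5).

The same subsequence argument shows that the width divided by $\rho_m$ is uniformly tight. Since $h_m\ge h_n$, we have $\rho_m\le\sqrt{n/m}\,\rho_n$. This proves the claim about the width.

For the remaining statements, take standard normal errors and

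$$
f(x)=\min\{(x-x_0)_+,\ \gamma_n\},\qquad n^{-1/2}\ll\gamma_n\ll n^{-1/3}.
$$

For any $m\asymp n$ and large $n$, we have $h_m=1/(m\gamma_n^2)$ and $\rho_m=\gamma_n$. Moreover, $\psi_m(s)\to\mathbb 1\{s>0\}$ on $\mathbb R$. For this drift and $0<a<1$, the variables $M_-(a)$ and $M_+(a)$ are exponential with rates $2a$ and $2(1-a)$. So $S_\psi$ is uniform on $[0,1]$.

The miscoverage therefore tends to $\mathbb P(\min_jS_j>\lambda\max_jS_j)=(1-\lambda)^{B-1}$, which proves statement 1. All batch estimates exceed $\theta_0$ with probability tending to one, which proves statement 2.

For statement 3, let $x_0=1/2$ and require also $\gamma_n\ll b^{-1/2}$. At sample size $b$, we have $\rho_b=\sqrt{2/b}$ for large $n$, and the limiting drift is $\psi\equiv0$ on $(-1,1)$. Its distribution function $F_\psi$ is continuous, with $F_\psi(0)=1/2$.

For fixed $a$, consider the fraction of subsample estimates that are at most $\theta_0+a\rho_b$. This is an incomplete U-statistic with a bounded kernel of order $b$. Its variance is $O(b/n)+o(1)$, so it converges in probability to $F_\psi(a)$. The full-sample error is $O_p(\gamma_n)=o_p(\rho_b)$. Hence the fraction of subsample estimates that are at most the full-sample estimate tends to $1/2$, and the estimated median bias tends to zero.

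With probability tending to one, the Adaptive HulC thus uses a bounded number of batches of approximately equal size. For each such number, the hull misses $\theta_0$ with probability tending to one, as shown above. ∎

## S.8 Proof of Theorem 4

**Existence and uniqueness.** We use linear tilting, as in Pimentel (2014). Let $M(v)=\sup_s\{Z(s)+s^\top Hv\}$. We have

$$
Z(v+s)+(v+s)^\top Hv=\{\mathbb G(v+s)-\mathbb G(v)\}-\tfrac12s^\top Hs+\mathbb G(v)+\tfrac12v^\top Hv. \tag{E.7}
$$

By stationarity of increments, $M(v)$ is almost surely finite for each $v$. By convexity, it is almost surely finite for all $v$ at once. It follows that $Z(s)/|s|\to-\infty$, so all these suprema are attained.

If $s$ attains $M(v)$, then $Hs$ is a subgradient of $M$ at $v$. The maximizer is therefore unique for almost every $v$. By Fubini's theorem and (E.7), it is almost surely unique for each fixed $v$. Call it $T(v)$. It has the law of $v+T$, where $T=T(0)$.

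**Log-concavity.** Let $\Lambda=\delta\mathbb Z^d$, and let $U$ be uniform on $[0,\delta)^d$ and independent of $\mathbb G$. For $s\in\Lambda\setminus\{0\}$,

$$
\mathbb P\big(Z(v+s)=Z(v)\big)=\mathbb P\big(\mathbb G(s)-\tfrac12s^\top Hs=s^\top Hv\big).
$$

This vanishes for $v$ outside a countable union of hyperplanes. So $Z$ almost surely has a unique maximizer $T_\delta$ on the shifted lattice $U+\Lambda$. Summing over lattice points shows that $T_\delta$ has density

$$
p_\delta(v)=\delta^{-d}\,\mathbb P\big(Z(v+s)\le Z(v)\ \ \forall s\in\Lambda\big)=\delta^{-d}\,\mathbb P\big(\mathbb G(s)\le\tfrac12s^\top Hs+s^\top Hv\ \ \forall s\in\Lambda\big).
$$

For a finite set $\Lambda'\subset\Lambda$, let $C_v=\{g\in\mathbb R^{\Lambda'}:g_s\le\frac12s^\top Hs+s^\top Hv\text{ for all }s\in\Lambda'\}$. The constraints are affine in $(g,v)$, so

$$
C_{\gamma v+(1-\gamma)v'}\supseteq\gamma C_v+(1-\gamma)C_{v'}.
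$$

Since $(\mathbb G(s))_{s\in\Lambda'}$ has a log-concave law, its probability of lying in $C_v$ is log-concave in $v$. Letting $\Lambda'\uparrow\Lambda$ shows that $p_\delta$ is log-concave.

The process $Z$ is continuous, tends to $-\infty$, and has a unique maximizer. Hence $T_\delta\to T$ as $\delta\to0$, and the law of $T$ is log-concave.

**The Gaussian case.** Put $\Gamma(s)=\operatorname{Var}\mathbb G(s)$, which is an even function. The covariance is $\Sigma(s,s')=\frac12\{\Gamma(s)+\Gamma(s')-\Gamma(s-s')\}$. So $\mathbb G(-\cdot)$ has the law of $\mathbb G$, and $T$ is symmetric. It remains to rule out that $e^\top T=0$ almost surely for some $e\ne0$. Like Cattaneo et al. (2025), we use the Cameron–Martin theorem for this purpose.

Suppose such an $e$ exists, and put $w=H^{-1}e$. Almost surely, the convex function $r\mapsto M(rw)$ has derivative $e^\top T(rw)=r\,e^\top w$ for almost every $r$. Therefore

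$$
M(w)-M(0)=\tfrac12e^\top w\qquad\text{almost surely}. \tag{E.8}
$$

For fixed $s_0$ and $\gamma$, the law of $\mathbb G+\gamma\Sigma(\cdot,s_0)$ is equivalent to that of $\mathbb G$. So almost surely (E.8) holds for all these perturbed processes with rational $\gamma$ and $s_0$.

The function $\Sigma(\cdot,s_0)$ is continuous and grows at most linearly, because $\sqrt\Gamma$ is continuous and subadditive. As the maximizers are unique, we may differentiate (E.8) at $\gamma=0$ by the envelope theorem. This gives $\Sigma(T(w),s_0)=\Sigma(T(0),s_0)$ for rational $s_0$, and then for all $s_0$ by continuity.

Take $s_0=T(w)$ and $s_0=T(0)$ and subtract. We obtain $\Gamma(T(w)-T(0))=0$, so $T(w)=T(0)$. This contradicts $e^\top\{T(w)-T(0)\}=e^\top w>0$.

The support of $T$ therefore has affine hull $\mathbb R^d$, and $T$ has an even, log-concave density. ∎
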